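# Mechanical Circuit Synthesis of Positive-Real Third-Order Admittances with a Pole at the Origin: The Worst Case Is Ten Elements for Series-Parallel Circuits and Nine for Arbitrary Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many dampers, springs and inerters are needed to realize a positive-real bicubic admittance that has a simple pole at the origin and no other pole or zero on the extended imaginary axis. Wang, Chen and Liu characterized the admittances of this class that have a series-parallel realization with at most six elements, and asked for the least number of elements that suffices for the whole class. This number is proved to be ten, and to be nine when arbitrary topologies are allowed. Both values are attained on a nonempty open set of admittances. The corresponding numbers for positive-real biquadratic functions are nine and eight.

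Two realizability criteria valid for every bound on the number of elements are also derived. If the real part of the admittance vanishes at a finite nonzero frequency, then the least number of series-parallel elements is four, five, eight or nine, and explicit conditions decide which. If the static stiffness is below a threshold depending on the biquadratic part, then exactly one element more is needed than for that part, with or without the series-parallel restriction.

*Keywords:* Passivity, positive-real function, circuit synthesis, minimal realization, inerter.

## 1 Introduction

Bott and Duffin [2] proved that every positive-real function is the admittance of a series-parallel circuit without transformers. Through the inerter [3], their theorem also provides mechanical realizations of passive controllers. Each mechanical element adds weight and cost, so one wants to know how far the construction can be shortened.

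A suspension strut must carry a static load, so its admittance has a pole at the origin. For bicubic admittances with such a pole, Wang and Ji [4] treated realizations with five elements. Wang, Chen and Liu [1, Theorem 3] then gave necessary and sufficient conditions for a series-parallel realization with at most six elements. The Bott–Duffin procedure uses up to ten. The counts from seven to ten were left open in [1], and the goal stated there is to find the least number $n_{\min}\le 10$ that suffices for the whole class.

The closest known lower bounds concern biquadratic minimum functions. Hughes and Smith [5] showed that these need eight series-parallel elements. Hughes [6] showed that almost all of them need seven elements in any topology, which matches the circuits of Reza, Pantell, and Fialkow and Gerst [7]–[9]. For a general biquadratic function, the classical procedures spend one further damper to reach a minimum function, and [5], [6] do not decide whether this element can be saved. The classifications in [10]–[12] cover at most six elements or at most three storage elements, and do not reach this question.

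The contributions of this paper are as follows.

1. The question of [1] is answered: $n_{\min}=10$. Without the series-parallel restriction the answer is nine. For biquadratic functions the two numbers are nine and eight, each one more than the bound from [5], [6] (Theorem 3).
2. For admittances of the class whose real part vanishes at a finite nonzero frequency, explicit series-parallel realizability conditions are given for every number of elements (Theorem 1).
3. For sufficiently small static stiffness, realizability with $n$ elements is equivalent to realizability of the biquadratic part with $n-1$ elements (Theorem 2).

Conditions for seven, eight or nine elements that cover every admittance of the class are not obtained.

The proofs start from the fact that no damper is active at a frequency where the real part vanishes. This idea is taken from Seshu [13] and from [5], [6]. The main new step is a rigidity property of the smallest realizations of suitable minimum functions: a small change of element values that keeps the degree equal to two cannot make the real part strictly positive.

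All results hold equally for RLC circuits.

## 2 Notations

Dampers, springs and inerters have admittances $c$, $k/s$ and $bs$, with positive finite values. Springs and inerters are *storage elements*. Let $n(Y)$ be the least number of elements in a one-port circuit with admittance $Y$, and let $n_{\rm sp}(Y)$ be the least number in a series-parallel one.

The *axis* is $j\mathbb R\cup\{\infty\}$. A proper rational function is *stable* if its poles lie in $\Re(s)<0$. A *minimum function* is a positive-real function with no pole or zero on the axis whose real part vanishes at some $j\omega_0$, $0<\omega_0<\infty$. Closeness of rational functions of equal degree refers to their coefficients.

For a monic Hurwitz polynomial $D$, let $\varphi(D)$ be the increase of $\arg D(j\omega)$ over $0\le\omega\le1$. This argument is strictly increasing in $\omega$, $\varphi$ is additive over factors, and $0<\varphi(D)<(\pi/2)\deg D$. A polynomial is *axial* if its value at $j$ is real or imaginary.

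Series and parallel connection are written $+$ and $\parallel$. The *components* of a series (parallel) connection are its parts that are not themselves series (parallel) connections. A series-parallel circuit is *reduced* if no connection in it has two single elements of the same kind among its components. Circuits with the least number of elements are reduced. A circuit is *lossy* if it contains a damper, and *lossless* otherwise. The *dual* exchanges series with parallel, springs with inerters, and admittance with impedance.

The following standard facts are used freely (see [14]).

- Poles of positive-real functions on the axis cannot cancel in a sum.
- The admittance and the impedance of a lossless circuit each have a pole on the axis.
- The degree does not exceed the number of storage elements.
- A stable real function is determined by its real part on the axis.

Also, by induction on its structure, a lossy series-parallel circuit has an admittance whose real part is not identically zero on the axis.

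## 3 Problem Formulation

Consider
$$Y(s)=\frac{\alpha_3s^3+\alpha_2s^2+\alpha_1s+\alpha_0}{\beta_3s^3+\beta_2s^2+\beta_1s}=\frac ks+H(s),\qquad k=\frac{\alpha_0}{\beta_1}.\tag{1}$$

**Assumption 1.** The coefficients in (1) are positive, and $Y$ is positive-real, has degree three, and has no zero on $j\mathbb R$.

These are the positive-real admittances satisfying Assumption 1 of [1]. Denote their class by $\mathcal Y$, so that $n_{\min}=\max_{Y\in\mathcal Y}n_{\rm sp}(Y)$. The number $k$ is the *static stiffness*, and the *biquadratic part* $H$ is stable and positive-real.

Call $Y$ *critical* if $\Re Y(j\omega_0)=0$ for some $0<\omega_0<\infty$. Frequency scaling preserves element counts, so one may take $\omega_0=1$. A stable positive-real biquadratic function with $\Re H(j)=0$ and denominator $D=s^2+ps+q$ has real part $c(1-\omega^2)^2/|D(j\omega)|^2$, where $c,p,q>0$. It therefore equals
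$$H_{c,p,q}(s)=c\,\frac{s^2+\frac{(q-1)^2}{pq}s+\frac1q}{s^2+ps+q},\qquad H_{c,p,q}(j)=j\kappa,\qquad \kappa:=\frac{c(q-1)}{pq}.\tag{2}$$
This is a minimum function exactly when $\kappa\ne0$. Moreover, $D$ is axial exactly when $\kappa=0$, and $\varphi(D)<\pi/2$ exactly when $\kappa>0$. Direct expansion gives
$$\Big(\frac\kappa s+H_{c,p,q}\Big)^{-1}=\frac{ps}{c(s^2+1)}+\frac{s}{cs+\kappa q}.\tag{3}$$

The task is to determine $n_{\rm sp}$ on the critical admittances, and the maxima of $n_{\rm sp}$ and $n$ on $\mathcal Y$.

## 4 Main Results

### 4.1 Basic Lemmas

The first lemma states the published synthesis results that are needed.

**Lemma 1.**

(a) ([2], [7]–[9]; see [6, Theorem 6].) *Every biquadratic minimum function has a series-parallel realization with eight elements, and a realization with seven elements.*

(b) ([6, Theorem 6].) *A circuit whose impedance is a biquadratic minimum function $Z$ with $Z(0)/Z(\infty)<1/4$ contains at least five storage elements and at least two dampers.*

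A positive-real biquadratic function with a pole or zero on the axis needs at most four elements, by the Foster preamble. Any other one is reduced to such a function or to a minimum function by extracting at most one damper. Hence, for every positive-real biquadratic $H$ and every $Y\in\mathcal Y$,
$$n_{\rm sp}(H)\le9,\qquad n(H)\le8,\qquad n_{\rm sp}(Y)\le10,\qquad n(Y)\le9.\tag{4}$$

**Lemma 2.** *Suppose that a sequence of circuits has a bounded number of elements, and that their admittances converge on $s>0$ to a nonzero rational function $Y$. Along a subsequence the configuration is fixed and the element values converge in $[0,\infty]$. Deleting the elements with limit $0$ and contracting those with limit $\infty$ gives a realization of $Y$. After idle elements are discarded, it is series-parallel if the given circuits are. In particular, $n$ and $n_{\rm sp}$ are lower semicontinuous.*

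*Proof.* There are finitely many configurations, so the subsequence exists. For fixed $s>0$, the admittance is the effective conductance of a resistive network. This is a continuous function of the edge conductances, each ranging over $[0,\infty]$. Indeed, inserting the potential of the limit network into Dirichlet's principle bounds the upper limit. Inserting its unit flow into Thomson's principle bounds the lower limit. Finally, deletion and contraction preserve series-parallel structure. ∎

**Lemma 3.** *Let $H=H_1+H_2$, where all three functions are stable, with monic denominators $D,D_1,D_2$ in lowest terms.*

1. *If $\deg D_1=3$ and $\deg D_2=\deg D=2$, then for some $\lambda,\rho,r>0$,*
$$D=(s+\lambda)(s+r),\qquad D_2=(s+\lambda)(s+\rho),\qquad D_1=(s+r)D_2 .$$
2. *If $\deg D_1=4$ and $\deg D_2=\deg D=2$, then $D_1=DD_2$.*
3. *If $\deg D_1=\deg D_2=3$ and $\deg D\le3$, then either $D_1=D_2$, or $D_1/D_2=h_2/h_1$ for distinct monic linear factors $h_1,h_2$ of $D$. If $D_1$ and $D_2$ are both axial, then $D_1=D_2$.*

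*Proof.* At every point, the two largest of the three pole orders are equal. Hence $D_1=gh_0h_2$, $D_2=gh_0h_1$ and $D=gh_1h_2$ for real monic polynomials with $h_0,h_1,h_2$ pairwise coprime. Comparing degrees gives the stated factorizations. For the last claim, distinct linear factors satisfy $0<|\varphi(h_2)-\varphi(h_1)|<\pi/2$. ∎

**Definition 1.** A lossy series-parallel circuit is *tuned* if its admittance (equivalently, its impedance) has at $s=j$ either a pole or zero real part.

A tuned circuit has degree at least two, so it has at least three elements. If a tuned parallel (series) connection has finite admittance (impedance) at $j$, then all its lossy components are tuned.

Let $T$ and $S$ denote a spring and an inerter in parallel and in series, respectively, resonant at $\omega=1$. Put
$$P=\text{damper}+T,\qquad Q=\text{damper}\parallel S.$$

**Lemma 4.** *A reduced tuned series connection with at most four elements has one of the following types, where $e$ is a storage element:*

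- (A) $\text{damper}+X$, *where $X$ is lossless, has two or three elements, and has an impedance pole at $j$;*
- (B) $T+(\text{damper}\parallel e)$;
- (C) $e+Q$.

*In types (A) and (C) the admittance is stable and has an axial denominator $D$. Its degree is two for $P$ and three otherwise. In type (C), $\varphi(D)=\pi/2$ if $e$ is an inerter, and $\varphi(D)=\pi$ if $e$ is a spring. The dual statements hold for parallel connections.*

*Proof.* Suppose that the impedance has a pole at $j$. Then some component is a parallel connection of two or three elements with zero admittance at $j$. It is lossless, since otherwise it would properly contain a tuned circuit. The remaining one or two elements include a damper, which gives (A) or (B).

Otherwise every lossy component is tuned. There is then exactly one, and it is a parallel connection of three elements. Its admittance has a pole at $j$, because it cannot properly contain a tuned circuit. By the dual of the first case it is $Q$, which gives (C).

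In type (A), let $X$ have impedance $u/w$ in lowest terms, and let the damper have impedance $R$. The admittance $w/(Rw+u)$ is stable, and its denominator equals $u(j)$ at $j$, where $u$ is even or odd. The degree is the number of elements of $X$.

In type (C), let $Q$ have admittance $G+as/(s^2+1)$. The impedance of $e+Q$ has degree three and no zero on the axis. Its numerator is
$$(G+bs)(s^2+1)+as\qquad\text{or}\qquad (Gs+k)(s^2+1)+as^2,$$
for an inerter or a spring respectively. The values at $j$ are $ja$ and $-a$. ∎

The four-element circuits of types (A) and (C) are called *cubic*.

### 4.2 Series-Parallel Realization of Critical Admittances

**Lemma 5.** *Let $Y=k/s+H_{c,p,q}$ with $k\ge0$, and suppose that $\kappa<0$ or $\kappa>k$. Let $N$ be a reduced series-parallel realization of $Y$ with at most eight elements. Then $N$ has exactly eight elements, and the following hold.*

(a) *If $k=0$, then $N$ or its dual is the parallel connection of two cubic circuits.*

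(b) *If $k>0$, then*
$$\kappa>k\quad\text{and}\quad r^2-pr+q=0,\qquad\text{where } r=\frac{p}{q-1}\sqrt{\frac\kappa k}.\tag{5}$$

*Proof.* See Appendix A. The case $k=0$ is in substance the minimality and uniqueness theorem of [5]. It is proved there together with the new case $k>0$. ∎

**Theorem 1.** *Let $Y\in\mathcal Y$ be critical, and scale the frequency so that $Y=k/s+H_{c,p,q}$. Then $Y$ has a series-parallel realization with at most $m$ elements if and only if $m\ge n_{\rm sp}(Y)$, where*
$$n_{\rm sp}(Y)=\begin{cases}4&\text{if }\kappa=0,\\ 5&\text{if }0<\kappa<k,\\ 8&\text{if (5) holds},\\ 9&\text{otherwise.}\end{cases}$$

*Proof.* Assumption 1 gives $Y(j)\neq0$, that is, $\kappa\ne k$.

*Necessity.* Three storage elements and a damper are always needed. A four-element realization is a tuned series connection, possibly in parallel with a spring. Types (A) and (C) have no admittance pole at the origin, and type (B) has zero admittance at $j$. So the circuit is a spring in parallel with $P$, and $\kappa=0$. The remaining lower bounds follow from Lemma 5(b).

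*Sufficiency.* If $\kappa=0$, use a spring in parallel with $P$. If $0<\kappa<k$, put the spring $k-\kappa$ in parallel with the type (B) circuit given by (3). For any $\kappa\ne0$, Lemma 1(a) gives nine elements.

Suppose that (5) holds, so that $q>1$. Define the positive numbers
$$\rho=\frac p{q-1},\quad \lambda=\frac qr,\quad c_2=\frac{ck}\kappa,\quad c_1=c-c_2,\quad b=\kappa-k,\quad a=b(q+p\rho-1).\tag{6}$$
Then $D=(s+\lambda)(s+r)$, and $c_1/b=c/\kappa=\lambda r\rho=\lambda+r+\rho$. Connect two branches in parallel.

The first branch is the inerter $b$ in series with a circuit $Q$ of admittance $c_1+as/(s^2+1)$. Its admittance has denominator $D_1=(s+\rho)D$ and real part $c_1\omega^2(1-\omega^2)^2/|D_1|^2$.

The second branch is the circuit (3) for $H_{c_2,\lambda+\rho,\lambda\rho}$. Its residue at the origin is
$$\frac{c_2(\lambda\rho-1)}{(\lambda+\rho)\lambda\rho}=\frac{c_2}{\lambda r\rho}=k,\tag{7}$$
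and its real part is $c_2(\omega^2+r^2)(1-\omega^2)^2/|D_1|^2$.

Since $c_2r^2=c\rho^2$, the two real parts add up to $c(1-\omega^2)^2/|D|^2$. Hence these eight elements realize $Y$. ∎

**Remark 1.** A sixth or seventh element never enlarges the set of critical admittances with a series-parallel realization. The case $\kappa=0$ corrects a side remark in [1, Section 4.1] that five elements are always needed. It does not affect the main theorem of [1].

### 4.3 Realization with Small Static Stiffness

**Theorem 2.** *Let $H$ be a nonzero positive-real function without a pole at the origin. There is $\bar k(H)>0$ such that, for $0<k<\bar k(H)$,*
$$n(k/s+H)=n(H)+1,\qquad n_{\rm sp}(k/s+H)=n_{\rm sp}(H)+1 .$$

*Proof.* A parallel spring gives the upper bounds.

Let $m=n(H)$, and suppose that $Y_i=k_i/s+H$ has a realization with at most $m$ elements, where $k_i\downarrow0$. By the continuity in the proof of Lemma 2, $k_i=\lim_{s\to0}sY_i(s)$ is the effective stiffness of the springs alone. Hence the terminals are joined by a path of springs, and the weakest spring on this path has stiffness at most $mk_i$. In the limit of Lemma 2 at least one spring is therefore deleted. This realizes $H$ with at most $m-1$ elements, a contradiction. The same argument applies to $n_{\rm sp}$. ∎

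**Remark 2.** For $k<\bar k(H)$, the classification in [10] thus decides six-element realizability of (1) in arbitrary topology. The one in [11] decides seven-element series-parallel realizability.

### 4.4 Realization Near a Minimum Function

A biquadratic function is called *strict* if it is stable and its real part is positive on the whole axis.

**Lemma 6.** *Let $H_0$ be a biquadratic minimum function with simple poles and simple zeros. Every strict biquadratic $H$ sufficiently close to $H_0$ has $n_{\rm sp}(H)=9$.*

*Proof.* Scale so that $\Re H_0(j)=0$. Suppose that a sequence of strict functions $H$ tends to $H_0$, each with a series-parallel realization of at most eight elements. By Lemmas 2 and 5, along a subsequence the element values have positive finite limits, and the limit circuit is as in Lemma 5(a). After inverting all functions if necessary, it is a parallel connection of two cubic circuits. Their denominators coincide, by Lemma 3(3).

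Along the sequence, branch $\nu\in\{1,2\}$ is a cubic circuit tuned to its own frequency $\omega_\nu$, where $\omega_\nu\to1$. Its denominator $D_\nu$ has degree three, and $\arg D_\nu(j\omega_\nu)$ is a multiple of $\pi/2$.

Suppose that $D_1\ne D_2$ infinitely often. Lemma 3(3) gives $D_1/D_2=h_2/h_1$, where $h_1h_2$ is the denominator of $H$. In the limit $h_1=h_2$, so $H_0$ has a double pole, which is excluded.

Thus eventually $D_1=D_2$. The two multiples of $\pi/2$ have the same limit, so they are eventually equal. Strict monotonicity of the argument then gives $\omega_1=\omega_2$. Hence $\Re H(j\omega_1)=0$, contrary to strictness. The upper bound is in (4). ∎

For arbitrary topologies, the decomposition into branches is replaced by a bound on the degree of all internal variables.

**Lemma 7.** *Let a circuit with $m\le5$ storage elements have a biquadratic impedance $Z$ with denominator $d$, where $Z(0)$ and $Z(\infty)$ are positive and finite. There is $\mu>0$ such that, under the port force $(s+\mu)d(s)$, all element forces and velocities are polynomials of degree at most three.*

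*Proof.* Apply a unit port force, and let $w(s)$ list all element forces $f$ and relative velocities $v$. For $s>0$ the circuit is a resistive network, so $|f|\le1$ and $|v|\le Z(s)$. Thus $w$ is bounded on $(0,\infty)$.

Let $x(s)$ have the entry $f/\sqrt k$ for each spring and $\sqrt b\,v$ for each inerter. Let $\Sigma$ be diagonal, with $+1$ for springs and $-1$ for inerters. Tellegen's theorem gives
$$\frac{Z(s)-Z(t)}{s-t}=x(s)^{\rm T}\Sigma\,x(t).\tag{8}$$
The left side is a polynomial of degree at most one in each variable, divided by $d(s)d(t)$. So the form $\Sigma$ has rank at most two on $\mathcal C=\operatorname{span}\{x(s):s>0\}\subset\mathbb R^m$. The kernel of the restricted form lies in the $\Sigma$-orthogonal complement of $\mathcal C$. Hence $\dim\mathcal C-2\le m-\dim\mathcal C$, and $\dim\mathcal C\le3$.

The circuit equations have the form $(M_0+sM_1)w=\text{const}$, where $M_0+M_1$ is invertible and $M_1w$ depends only on $x$. Therefore
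$$w(s)=w(1)+(s-1)Kx(s),\qquad x(s)=x(1)+(s-1)K'x(s)$$
for constant matrices $K,K'$. The second equation shows that $K'\mathcal C\subset\mathcal C$. So $\det(I-(s-1)K'|_{\mathcal C})$ is a common denominator of $w$, of degree at most three.

The least common denominator of $w$ is a multiple of $d$, and by boundedness it has no root in $[0,\infty)$. It therefore divides $(s+\mu)d$ for some $\mu>0$. Boundedness at infinity bounds the degrees of the numerators. ∎

Now fix the minimum function
$$Z_*(s)=\frac{5s^2+3s+2}{2s^2+3s+5},\qquad Z_*(j)=j,\qquad Z_*'(j)=\frac73,\qquad \frac{Z_*(0)}{Z_*(\infty)}=\frac4{25}.\tag{9}$$

The *augmented graph* of a circuit is its graph with an extra edge for the port. If this graph is planar, the *reciprocal* circuit is obtained by taking the dual graph, keeping the kind of each element and inverting its value. The reciprocal has impedance $1/Z(1/s)$, and this operation fixes $Z_*$.

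In what follows the terminals are the vertices $1$ and $0$, and $ab$ denotes the edge directed from $a$ to $b$.

**Lemma 8.** *Every circuit with impedance $Z_*$ and at most seven elements has one of the following configurations, up to relabelling, reordering of series connections, and taking the reciprocal.*

- I. *Damper $12$; springs $20$ and $32$; inerter $13$; and a circuit $P$ between $3$ and $0$.*
- II. *Dampers $12$ and $40$; springs $14$, $43$ and $32$; inerters $20$ and $30$.*

*Proof.* See Appendix B. A census of this kind for certain minimum functions is reported in [6, Section IV]. The proof given here does not depend on it. ∎

**Lemma 9.** *Every strict biquadratic impedance $Z$ sufficiently close to $Z_*$ needs eight elements.*

*Proof.* Suppose that a sequence of strict impedances $Z$ tends to $Z_*$, each realized with at most seven elements. By Lemmas 1(b) and 2, along a subsequence the element values have positive finite limits. By Lemma 8, after taking reciprocals if necessary, the configuration is I or II. The resonance frequency of $T$ may now differ from $1$.

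Use the polynomials of Lemma 7. At $s=0$, springs have no velocity and inerters carry no force. At $s=\infty$ the roles are exchanged, where vanishing at infinity means having degree at most two. Consequently:

$(*)$ If the force of a spring vanishes at $0$ and its velocity vanishes at $\infty$, then its force is a constant multiple of $s$.

Let $g_1$ be the force in damper $12$ and $g_2$ the force in the other damper. Let $R_1,R_2$ be their impedances.

*Configuration I.* At infinity, vertices $1,2,3$ move together and $T$ has no velocity. At zero, vertices $2,3,0$ move together, so neither arm $30$ nor spring $32$ carries force. Hence $(*)$ applies to spring $32$ and to the spring in $T$.

It follows that $g_2$ is odd. The force in inerter $13$ is then odd, so its velocity is even. The loop $1,3,2$ shows that $g_1$ is even. The force in spring $20$ is $g_1$ plus a multiple of $s$. Taking odd parts of the velocities around the loop $3,2,0$ gives $sg_1/k_{20}=R_2g_2$.

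*Configuration II.* At infinity, vertices $2,3,4,0$ move together. At zero, vertices $1,2,3,4$ move together, and springs $43$ and $32$ carry no force. Hence $(*)$ applies to these two springs.

The velocity of inerter $30$ is therefore constant, and the velocities across $40$ and $20$ are even. So $g_2$ is even and $g_1$ is odd. The force in spring $14$ is $g_2$ plus a multiple of $s$. Taking odd parts around the loop $1,4,0,2$ gives $sg_2/k_{14}=R_1g_1$.

In both cases one damper force is an even polynomial $g$ of degree at most two, and the other is a constant multiple of $sg$. With $\xi=\omega^2$, the power balance reads
$$(\xi+\mu^2)\,|d(j\omega)|^2\,\Re Z(j\omega)=g(j\omega)^2(A+B\xi)$$
for real constants $A,B$. The right side is a product of real polynomials of degree at most one in $\xi$.

On the left, normalize $d$ to have leading coefficient $2$. Then $|d(j\omega)|^2\Re Z(j\omega)$ is a quadratic in $\xi$ that tends to $10(1-\xi)^2$ and is positive for $\xi\ge0$. Its roots are eventually nonreal, a contradiction. ∎

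### 4.5 Summary

**Theorem 3.** *For the class $\mathcal Y$ of admittances (1) satisfying Assumption 1,*
$$\max_{Y\in\mathcal Y}n_{\rm sp}(Y)=10,\qquad \max_{Y\in\mathcal Y}n(Y)=9.$$
*Both maxima are attained simultaneously on a nonempty open set of coefficient vectors. For the class of positive-real biquadratic functions, the maximum of $n_{\rm sp}$ is nine and the maximum of $n$ is eight.*

*Proof.* The upper bounds are (4).

The poles and zeros of $Z_*$ are simple. For small $\varepsilon>0$, the function $H=\varepsilon+1/Z_*$ and its inverse are strict. Lemmas 6 and 9 give $n_{\rm sp}(H)=9$ and $n(H)=8$.

For $0<k<\bar k(H)$, Theorem 2 shows that $Y=k/s+H$ has $n_{\rm sp}(Y)=10$ and $n(Y)=9$. This $Y$ has degree three, positive coefficients, and a real part bounded away from zero on the axis. So a neighborhood of $Y$ in the coefficient space of (1) lies in $\mathcal Y$. By Lemma 2 and (4), both counts are constant on a smaller neighborhood. ∎

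## 5 Examples of Circuit Synthesis

**Example 1.** Consider
$$Y(s)=\frac ks+\frac{36(6s^2+5s+1)}{s^2+5s+6},\qquad k>0,\ k\ne36.$$
Here $(c,p,q)=(216,5,6)$, $\kappa=36$ and $r=6/\sqrt k$. By Theorem 1, the least number of series-parallel elements is five for $k>36$, eight for $k\in\{4,9\}$, and nine for every other $k<36$. For $k=9$, (3) and (6) give the eight-element realization
$$Y=\left(\frac1{27s}+\frac1{162+\frac{270s}{s^2+1}}\right)^{-1}+\left(\frac{2s}{27(s^2+1)}+\frac1{54+\frac{27}s}\right)^{-1}.$$

**Example 2.** Consider
$$Y(s)=\frac ks+\varepsilon+\frac{2s^2+3s+5}{5s^2+3s+2}.$$
For $\varepsilon=0$ one has $\kappa=-1$, so exactly nine series-parallel elements are needed for every $k>0$. For each sufficiently small $\varepsilon>0$, and all $k>0$ below a threshold depending on $\varepsilon$, exactly ten series-parallel elements are needed. With arbitrary topology, exactly nine are then needed.

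## 6 Conclusion

For the bicubic admittances of [1], the ten elements of the Bott–Duffin procedure cannot be reduced in the worst case by any series-parallel circuit. Allowing arbitrary topologies saves exactly one element. The least series-parallel count has been determined for every critical admittance, and for small static stiffness the problem has been reduced to the biquadratic one.

The thresholds in Theorem 2 and in Lemmas 6 and 9 come from compactness and are not computed. Explicit conditions for seven, eight and nine elements on the whole class remain open.

## Appendix A: Proof of Lemma 5

Write $H=H_{c,p,q}$. The hypothesis gives $\kappa\ne0$ and $Y(j)=j(\kappa-k)\ne0$. So $Y$ has no zero on the axis, and no pole there except possibly at the origin.

Write $N=N_0\parallel N_1\parallel\dots\parallel N_m$. Here $N_0$ is the lossless part, which may be absent, and $N_1,\dots,N_m$ are tuned series connections. If $N$ is itself a series connection, then $m=1$ and $N_1=N$. The admittance of $N_0$ is $k_0/s$ with $0\le k_0\le k$.

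If $m=1$, the admittance $(k-k_0)/s+H$ of $N_1$ also satisfies the hypothesis, so it has no zero on the axis. All components of $N_1$ are then lossy, hence tuned. In every case $N$ contains two disjoint tuned circuits. This proves:

$(\dagger)$ A function satisfying the hypothesis needs at least six series-parallel elements.

Three disjoint tuned circuits need nine elements. So either $m=2$, or $m=1$ and $N_1$ has exactly two components.

When $m=2$, write the admittance of $N_i$ as $k_i/s+H_i$, where $H_i$ is stable with denominator $D_i$, and $H_i(j)=j\kappa_i$. Then $\deg D_i\ge2$ and
$$H=H_1+H_2,\qquad \kappa=\kappa_1+\kappa_2,\qquad k=k_0+k_1+k_2.$$

**Case 1: $m=2$, and each branch has at most four elements.** Type (B) with an inerter would give a pole at infinity. By Lemma 4, each branch is therefore one of the following:

- $P$, with $\deg D_i=2$ and $\kappa_i=k_i=0$;
- type (B) with a spring, with $\deg D_i=2$ and $\kappa_i=k_i>0$;
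- cubic, with $\deg D_i=3$ and $k_i=0$.

If neither branch is cubic, then $0\le\kappa\le k$, which is excluded. If both are cubic, then $N$ has eight elements, $k=0$, and (a) holds.

Suppose that only $N_1$ is cubic, and use the notation of Lemma 3(1). Since $D_1=(s+r)D_2$ is axial, $D_2$ is not. So $N_2$ has type (B), $N$ has eight elements, and $k=\kappa_2>0$.

Now $\varphi(D_2)<\pi/2$, which forces $\varphi(D_1)=\pi/2$. Also $\kappa_1=\kappa-k\ne0$, which excludes type (A). Hence $N_1$ is an inerter in series with $Q$, and $H_1(0)=0$.

The equation $\Re D_1(j)=0$ reads $\lambda r\rho=\lambda+r+\rho$. Thus $q>1$, $\rho=p/(q-1)$ and $\kappa=c/(\lambda r\rho)>0$. By hypothesis, $\kappa>k$.

Write $H_2=H_{c_2,\lambda+\rho,\lambda\rho}$. From $H_2(0)=H(0)$ one obtains $c_2=c\rho^2/r^2$. As in (7), $k=\kappa_2=c_2/(\lambda r\rho)=\kappa\rho^2/r^2$. Since $-r$ is a root of $D$, (5) holds.

**Case 2: $m=2$, $N_1$ has five elements, and $N_2=P$.** Here $N_0$ is absent, $k_1=k$ and $\kappa_1=\kappa$. By $(\dagger)$, $\deg D_1\ne2$. Lemma 3 then gives $D_1=(s+r)D_2$ or $D_1=DD_2$. Since $\varphi(D_2)=\pi/2$ and $D$ is not axial:

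$(\ddagger)$ $D_1$ is not axial, and if $\deg D_1=3$, then $D_1(j)$ lies in the open second quadrant.

The impedance of $N_1$ is finite at $j$. So $N_1=X+M$, where $X$ is lossless and $M$ is a tuned parallel connection with at most four elements.

Suppose that $M$ is dual to type (A) or (C). The impedances of $X$ and $M$ have no common pole and have axial denominators, so their sum has an axial denominator. The sum is imaginary at $j$, so its numerator is axial too. This numerator is a constant multiple of $D_1$ or $sD_1$, contrary to $(\ddagger)$.

Hence $N_1=e+\big(S\parallel(\text{damper}+e')\big)$ for storage elements $e,e'$. Its admittance is finite at the origin, so it equals $H_1$. If $e$ and $e'$ differ in kind, then $H_1(0)=H_1(\infty)=0$. This gives $H(0)=H(\infty)$, so $q=1$ and $\kappa=0$, which is excluded.

Let $S$ have admittance $as/(s^2+1)$, and let the damper have impedance $R$. If $e,e'$ are springs with impedances $\ell s,\ell's$, then $D_1$ is a positive multiple of
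$$(s^2+1)(R+\ell's+\ell s)+a\ell s^2(R+\ell's).$$
If they are inerters $b,b'$, then $D_1$ is a positive multiple of
$$\big(a+b(s^2+1)\big)(1+Rb's)+b'(s^2+1).$$
At $j$ these cubics equal $-a\ell(R+j\ell')$ and $a(1+jRb')$. Both values contradict $(\ddagger)$, so Case 2 does not occur.

**Case 3: $m=1$ and $N_1=M_1+M_2$.** The tuned parallel connections $M_i$ have stable impedances $Z_i$.

If $k_0=k$, the dual of $N_1$ has admittance $1/H$, which is again a minimum function of the form (2). Cases 1 and 2, applied with zero stiffness, show that this dual consists of two cubic circuits. Hence $N_0$ is absent, $k=0$, and (a) holds.

If $k_0<k$, then $Z_1(0)=Z_2(0)=0$. The real part of $Z_i$ vanishes at $\omega=0$ and at $\omega=1$, so $Z_i$ has degree at least three. Each $M_i$ therefore has four elements, and $N_0$ is absent. The dual of type (B) does not have zero impedance at the origin, so each $M_i$ is dual to a cubic circuit.

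By Lemma 3(3), $Z_1$ and $Z_2$ have the same denominator $D_1$. Both real parts are multiples of $\omega^2(1-\omega^2)^2/|D_1|^2$, so $Z_2$ is a positive multiple of $Z_1$. A rescaled copy of $M_1$ then realizes $Y$ with four elements, contrary to $(\dagger)$. ∎

## Appendix B: Proof of Lemma 8

By Lemma 1(b), the circuit has exactly two dampers and five storage elements. No element can be removed or merged with another.

### B.1 Relations between three frequencies

Apply a unit port force. For each element, let $f_0,f_1,f_\infty$ be the values of its force at $s=0,j,\infty$. Let $v_0,v_1,v_\infty$ be the values of its velocity divided by $Z_*(s)$. All are finite by Lemma 7. At each of the three frequencies, $f$ is a unit flow from $1$ to $0$, and $v$ comes from a potential with terminal values $1$ and $0$.

Springs have $v_0=f_\infty=0$, and inerters have $f_0=v_\infty=0$. All values at $0$ and $\infty$ quoted below follow from these conditions, Kirchhoff's laws and the damper law. Call an element or a two-terminal subcircuit *blocked* if $f_1=v_1=0$.

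With $x$ as in Lemma 7, the power balance is
$$\Re Z_*(s)=\sum_{\rm dampers}|f(s)|^2/c+\Re(s)\,\|x(s)\|^2 .$$
Setting $s=j$ shows that both dampers are blocked. Setting $s=j+\epsilon$ and letting $\epsilon\to0$ gives $\|x(j)\|^2=Z_*'(j)=7/3$.

By (8), also $x(j)^{\rm T}\Sigma x(j)=7/3$. So the spring entries of $x(j)$ are real and the inerter entries are imaginary. Hence all $f_1$ and $v_1$ are real. Since $Z_*(j)=j$, the spring part of $\|x(j)\|^2$ exceeds the inerter part by $1$. The inerter part is therefore $2/3$.

Take $\mu$ from Lemma 7, and put
$$\gamma=\tfrac35(1-\mu),\qquad\delta=\tfrac32(1+\mu).$$
Under the port force $(s+\mu)(2s^2+3s+5)$, spring forces and inerter velocities have degree at most two. The $s^2$ coefficient of such a real polynomial $F$ is $F(0)-\Re F(j)$. This equals $5\mu f_0+3(1-\mu)f_1$ for a spring force, and $2\mu v_0+3(1+\mu)v_1$ for an inerter velocity. Thus
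$$\text{spring of impedance }\ell s:\qquad v_1=\ell f_1,\qquad v_\infty=\gamma v_1+\mu\ell f_0;\tag{B.1}$$
$$\text{inerter }b:\qquad f_1=-bv_1,\qquad f_\infty=-\delta f_1+\mu bv_0.\tag{B.2}$$

Let $R_1,R_2$ be the damper impedances, and put $y=R_1/(R_1+R_2)$. The following facts will be used.

- **(F1)** No path between the terminals, and no cut-set separating them, consists only of springs or only of inerters. Also $Z_*(0)<Z_*(\infty)$.
- **(F2)** For a storage element, $f_1$ and $v_1$ vanish together. An unblocked one is a spring if $f_1v_1>0$ and an inerter if $f_1v_1<0$. Moreover, $\sum_{\rm inerters}|f_1v_1|=2/3$.
- **(F3)** A spring with $f_0=0$ has $v_\infty=\gamma v_1$. If $\gamma=0$, every spring has $v_\infty=\ell f_0$.
- **(F4)** If the dampers act in parallel at $0$ and in series at $\infty$, then $y(1-y)=4/25$, so $y\in\{1/5,4/5\}$. If in addition some spring has $f_1=v_1=1$ and $f_0=v_\infty\in\{y,1-y\}$, then $\gamma=0$. Indeed, (B.1) becomes $(1-\mu)(f_0-3/5)=0$.

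### B.2 The possible graphs

The augmented graph is nonseparable and has eight edges. By Lemma 5, the circuit is not series-parallel. So repeatedly merging parallel edges, and edges meeting at a vertex of degree two, ends in a simple graph of minimum degree at least three [15]. With at most eight edges, this is $K_4$ or the wheel with four spokes. For the wheel, no merging has occurred.

For $K_4$, the port edge has not been merged. Otherwise a subcircuit of at most two elements would be in series or in parallel with the rest. If lossless, it would give $Z_*$ a pole or zero on the axis. If lossy, it is not tuned, contrary to $\Re Z_*(j)=0$. The circuit is therefore a bridge with five series-parallel arms $12,20,13,30,32$.

### B.3 The bridge

Each arm has at most three elements. A lossy arm that is not blocked is tuned, so it is $P$ or $Q$.

*Both dampers lie in one arm.* This arm is $\text{damper}+(\text{damper}\parallel e)$ or $\text{damper}\parallel(\text{damper}+e)$. Both the arm and $e$ are blocked, and the other arms are single elements.

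Suppose that it is the arm $32$. By (F1) and symmetry, $13,20$ are springs and $12,30$ are inerters. The force crosses the arm in opposite directions at $0$ and at $\infty$. This contradicts $v_\infty=\mu\ell f_0$ or $f_\infty=\mu bv_0$ for $e$.

Otherwise, by symmetry, it is the arm $12$. By (F1), the force passes through this arm at both $0$ and $\infty$. So vertex $2$ is joined to $0$ both by springs and by inerters. Hence $32,30$ have one kind and, using (F1) again, $20,13$ have the other. The pairs $(f_1,v_1)$ have the form
$$13:(1,1-z),\qquad 32:(t,z-1),\qquad 20:(t,1),\qquad 30:(1-t,z).$$
As $13$ and $32$ differ in kind, $t>0$. So $20$ and $13$ are springs. Spring $13$ has $f_0=0$ and $v_\infty=1$, so $1=\gamma(1-z)$, and $z<-2/3$. The inerter sum in (F2) is then $t-z>2/3$, a contradiction.

*The dampers lie in two blocked arms.* Up to symmetry there are four possibilities.

- The pairs $\{12,13\}$ and $\{12,20\}$ would make the port force or the port velocity zero.
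- For $\{12,32\}$, arm $20$ has $(f_1,v_1)=(0,1)$ and arm $13$ has $(1,0)$. These arms must be $T$ and $S$, and the others are single elements. Then $Z_*(0)=Z_*(\infty)$, contrary to (F1).
- For $\{12,30\}$, the lossless arm $32$ has $(f_1,v_1)=(1,-1)$. By Tellegen's theorem its inerters contribute at least $1$ to the sum in (F2), a contradiction.

*Some lossy arm is not blocked.* After taking the reciprocal if necessary, this arm is $P$, so it has $f_1=0$. The other arms are single elements.

If $P$ were the arm $32$, the other damper would block a whole path between the terminals. So by symmetry $P$ is the arm $30$. Then $20$ has $f_1=1$ and is not a damper. If $13$ or $32$ were the damper, both would be blocked, and so would $12$, leaving no port force.

Hence $12$ is a damper, say $R_1$. Then $20$ is a spring with $f_1=v_1=1$, and $13,32$ differ in kind.

If $13$ is the spring, then (F4) applies to spring $20$, which has $f_0=v_\infty=1-y$. So $\gamma=0$. But the spring in $T$ has $v_\infty=0$ and $f_0=y$, contrary to (F3). Therefore $13$ is the inerter, which is configuration I.

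### B.4 The wheel

After taking the reciprocal if necessary, the port is a spoke. Let the hub be $0$ and the rim be $1,2,3,4$.

If two edges of a triangle, or two edges at a rim vertex, are blocked, then so is the third. If the dampers shared a triangle or a rim vertex, this would propagate to the port, which is impossible. Up to the reflection $2\leftrightarrow4$, five placements remain.

For each placement, the pairs $(f_1,v_1)$ are listed in terms of two real parameters $t,z$. By (F2), none of the listed entries is zero. The first named damper is $R_1$, and storage elements not named as inerters are springs.

**(a) Dampers $20,40$.**
$$12:(t,1),\quad 23:(t,-z),\quad 14:(1-t,1),\quad 43:(1-t,-z),\quad 30:(1,z).$$
By (F1), $12$ and $14$ differ in kind, so by reflection $t<0$.

- $z<0$: the inerters $12,23,30$ form a path, contrary to (F1).
- $z>0$: the inerters are $12,43$. Springs $23,30$ have $f_0=0$, and $v_\infty=1,0$ respectively. Then (F3) gives $1=-\gamma z$ and $0=\gamma z$, which is impossible.

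**(b) Dampers $12,34$.**
$$14:(1,1-z),\quad 40:(1,z),\quad 20:(t,1),\quad 32:(t,z-1),\quad 30:(-t,z).$$
By (F1), $14$ and $40$ differ in kind, so $z<0$ or $z>1$.

- $t<0$: the inerters are $20,30,40$ if $z<0$, and $14,20,32$ if $z>1$. Both sets are cut-sets, contrary to (F1).
- $t>0$, $z>1$: the inerters are $14,30$. Springs $40,32$ have $f_0=0$, and $v_\infty=1,-1$. Then $1=\gamma z$ and $-1=\gamma(z-1)$, which is impossible for $z>1$.
- $t>0$, $z<0$: the inerters are $40,32$, and $y\in\{1/5,4/5\}$ by (F4). Inerter $32$ has $v_0=0$ and $f_\infty=-1$, so $t=1/\delta$. Spring $20$ has $f_0=v_\infty=1-y$. Spring $14$ has $f_0=y$ and $v_\infty=1$. By (B.1),
$$(1-y)(1-\mu\delta)=\gamma,\qquad (1-z)(\gamma+\mu y)=1.$$
For $y=4/5$, the first equation is $3\mu^2-3\mu+4=0$, which has no real root. For $y=1/5$, the second gives $1-z=5/(3-2\mu)>5/3$, so inerter $40$ violates (F2).

**(c) Dampers $12,30$.**
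$$14:(1,1-z),\quad 43:(t,z),\quad 32:(t,-1),\quad 20:(t,1),\quad 40:(1-t,z).$$
One of $32,20$ is an inerter, so $|t|\le2/3$. By (F1), $14$ and $40$ differ in kind, so $z<0$ or $z>1$.

- $z>1$, $t>0$: the inerters are $14,32$. Springs $40,43$ have $f_0=0$ and equal $v_1$, but $v_\infty=1,y$. This contradicts (F3).
- $z>1$, $t<0$: the inerters are $14,43,20$. Then $Z_*(0)=R_1+R_2>Z_*(\infty)$, contrary to (F1).
- $z<0$, $t>0$: the inerters are $43,32,40$. Then $Z_*(0)=R_1=Z_*(\infty)$, contrary to (F1).
- $z<0$, $t<0$: the inerters are $20,40$. Spring $32$ has $f_0=v_\infty=0$, so $\gamma=0$. Spring $43$ has $f_0=1$ and $v_\infty=0$, contrary to (F3).

**(d) Dampers $12,40$.**
$$14:(1,1),\quad 43:(1,-z),\quad 32:(t,z-1),\quad 20:(t,1),\quad 30:(1-t,z).$$
Applying (F2) to $43$ gives $z<1$. Then $t<1$, since otherwise the inerters among $43,32$ would contribute more than $1$.

- $z>0$, $t>0$: the inerters are $43,32$. Spring $14$ has $f_0=v_\infty=y$, so $\gamma=0$ by (F4). Spring $30$ has $f_0=0$ and $v_\infty=1-y$, contrary to (F3).
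- $z>0$, $t<0$: the inerters are $43,20$. Springs $32,30$ have $v_\infty=0$, so both satisfy $\gamma f_1+\mu f_0=0$. Their $f_1$ sum to $1$ and their $f_0$ sum to $0$, so $\gamma=0$. But spring $30$ has $f_0=1-y\ne0$, contrary to (F3).
- $z<0$, $t>0$: the inerters are $32,30$. Spring $43$ has $f_0=v_\infty=0$, so $\gamma=0$. Spring $14$ has $\ell=1$, $v_\infty=1$ and $f_0=y$, contrary to (F3).
- $z<0$, $t<0$: the inerters are $20,30$. This is configuration II.

**(e) Dampers $23,40$.**
$$12:(t,1-z),\quad 20:(t,z),\quad 14:(1-t,1),\quad 43:(1-t,-z),\quad 30:(1-t,z).$$
By (F1), $12$ differs in kind from both $14$ and $20$. Three sign patterns remain.

- $t>1$, $z<0$: the inerters are $14,43,20$. Then $Z_*(0)=R_1>Z_*(\infty)$, contrary to (F1).
- $0<t<1$, $z>1$: the inerters are $12,43$. Springs $20,30$ have $f_0=0$ and equal $v_1$, but $v_\infty=1,1-y$. This contradicts (F3).
- $t<0$, $z<0$: the inerters are $12,30$, and $Z_*(\infty)=R_1$. Spring $43$ has $f_0=Z_*(0)/R_1=4/25$ and $v_\infty=0$. Spring $14$ has $f_0=v_\infty=1$. By (B.1),
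$$\gamma(1-t)+\tfrac4{25}\mu=0,\qquad 1-t=\gamma(1-t)+\mu,$$
so $\mu=83/63$ and $t=-8/75$. Inerter $12$ has $f_\infty=v_0=1$ and $b=-t/(1-z)<8/75$. Then (B.2) gives $1<\frac8{75}(\delta+\mu)=\frac8{75}\cdot\frac{302}{63}<1$, a contradiction.

Only configurations I and II remain. ∎
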